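\documentclass[12pt]{article}
\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{amssymb}
\usepackage{mathrsfs}

\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{thm}{Theorem}

\newcommand{\E}{\mathbb{E}}
\newcommand{\tod}{\stackrel{\mathscr{D}}{\rightarrow}}

\begin{document}

\begin{center}
{\Large \textbf{A short proof of the null limit theorem for the multiple maximum variance discrepancy via Gaussian linearization}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\bigskip

\noindent\textbf{Abstract.} This note concerns the test of Balogoun and Nkiet for the equality of $k\geqslant 2$ distributions on a Hilbert space. We give a short proof of their theorem on the null limit of the test statistic. Up to a negligible term, the statistic is the conditional variance of a real random variable built from the data and an auxiliary Gaussian sequence. Computing the characteristic function of this variable in two ways reduces the theorem to the one-dimensional central limit theorem. No truncation estimate, tightness argument or Mercer theorem is needed.

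\section{Introduction}

Kernel embeddings are a standard tool for deciding whether several samples of functional data come from the same distribution. The two-sample test of \cite{gretton} compares mean embeddings in a reproducing kernel Hilbert space (RKHS), and a $k$-sample version is given in \cite{bno}. Makigusa \cite{makigusa} compared covariance embeddings instead, through the maximum variance discrepancy. Balogoun and Nkiet \cite{bn} then introduced the multiple maximum variance discrepancy (MMVD) in order to test
\[
\mathscr{H}_0:\ \mathbb{P}_1=\cdots=\mathbb{P}_k
\]
for distributions $\mathbb{P}_1,\dots,\mathbb{P}_k$ on a separable Hilbert space $\mathcal{X}$. Their main theorem identifies the null limit of the empirical MMVD as an infinite series of Gaussian quadratic forms.

The difficulty in results of this kind is that infinitely many coordinates must be controlled at once. In \cite{bn} this is done by truncating a Mercer expansion. The shortest alternatives known to us go through weak convergence in a Hilbert space, as in \cite{dpr,boente} for covariance operators and in \cite{fr} for general kernel tests. There the truncation takes place inside the general convergence theorem.

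In this note we avoid truncation altogether. After replacing the statistic by a quadratic form $R_n$, we construct a real random variable $W_n$ from the data and an independent Gaussian sequence $Y$. Given the data, $W_n$ is normal with variance $R_n$. Given $Y$, it is a sum of $k$ independent normalized sums of i.i.d.\ real variables, and its variance is exactly the series $R$ that appears in the theorem. Hence
\[
\E\big(e^{-t^2R_n/2}\big)=\E\big(e^{itW_n}\big)\longrightarrow\E\big(e^{-t^2R/2}\big),
\]
which is the convergence of the Laplace transforms.

The first equality is the classical Gaussian linearization, or Hubbard--Stratonovich transformation \cite{hubbard}. Gaussian averages of characteristic functionals are also a traditional tool for proving tightness in Hilbert spaces (see \cite[Chapter VI]{partha}), and quadratic discrepancies are written as Gaussian averages in \cite{sr}. Our contribution is to use this device in place of the whole infinite-dimensional limit argument, with the auxiliary Gaussian variables serving as those of the limit. We have not found this proof in the literature.

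Section 2 recalls the MMVD, and Section 3 states the theorem. Section 4 compares the argument with the known ones. The complete proof is in Section 5.

\section{The multiple maximum variance discrepancy}

In this section we fix the notation, which follows \cite{bn}. Let $\mathcal{H}$ be an RKHS of real functions on $\mathcal{X}$ whose kernel $K$ satisfies:

\medskip
\noindent $(\mathscr{A}_1)$: $\sup_{(x,y)\in\mathcal{X}^2}K(x,y)<+\infty$.
\medskip

\noindent We write $\langle\cdot,\cdot\rangle$ and $\Vert\cdot\Vert$ for the Hilbert--Schmidt inner product and norm of operators on $\mathcal{H}$. For $a\in\mathcal{H}$, the operator $a^{\otimes2}:h\mapsto\langle a,h\rangle_{\mathcal{H}}\,a$ has norm $\Vert a^{\otimes2}\Vert=\Vert a\Vert_{\mathcal{H}}^2$. If $X_j$ has distribution $\mathbb{P}_j$, its mean and covariance embeddings are
\[
m_j=\E\big(K(X_j,\cdot)\big),\qquad V_j=\E\big((K(X_j,\cdot)-m_j)^{\otimes2}\big).
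\]
As usual, these are Bochner integrals. Their definition includes the requirement that, outside a $\mathbb{P}_j$-null set, $x\mapsto K(x,\cdot)$ is measurable with values in a separable subspace of $\mathcal{H}$. This is automatic if $K$ is continuous, or if $K$ is measurable and $\mathcal{H}$ is separable.

\begin{definition}[\cite{bn}]
For weights $\pi=(\pi_1,\dots,\pi_k)\in\,]0,1[^k$ with sum $1$, the MMVD is given by
\[
\mathrm{MMVD}^2(\mathbb{P}_1,\dots,\mathbb{P}_k;\pi)=\sum_{j=1}^k\sum_{\ell\neq j}\pi_\ell\,\Vert V_j-V_\ell\Vert^2 .
\]
\end{definition}

\section{Testing for homogeneity}

In this section we recall the empirical MMVD and state its limit theorem.

\subsection{Test statistic}

Consider $k$ mutually independent samples, the $j$-th consisting of i.i.d.\ variables $X^{(j)}_1,\dots,X^{(j)}_{n_j}$ with distribution $\mathbb{P}_j$. Put $n=n_1+\cdots+n_k$, $\pi_j=n_j/n$ and
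\[
\widehat m_j=\frac1{n_j}\sum_{r=1}^{n_j}K(X^{(j)}_r,\cdot),\qquad
\widehat V_j=\frac1{n_j}\sum_{r=1}^{n_j}\big(K(X^{(j)}_r,\cdot)-\widehat m_j\big)^{\otimes2}.
\]
The test statistic is
\[
\widehat T_n=\sum_{j=1}^k\sum_{\ell\neq j}\pi_\ell\,\big\Vert\widehat V_j-\widehat V_\ell\big\Vert^2 .
\]
All limits are taken as $\min_j n_j\rightarrow+\infty$, under the condition:

\medskip
\noindent $(\mathscr{A}_2)$: $\pi_j\rightarrow\rho_j\in\,]0,1[$ for $j=1,\dots,k$.

\subsection{Asymptotic distribution under $\mathscr{H}_0$}

Under $\mathscr{H}_0$, let $\mathbb{P}$, $m$ and $V$ be the common values of the $\mathbb{P}_j$, $m_j$ and $V_j$, and let $X$ have distribution $\mathbb{P}$. Put
\[
\xi(x)=(K(x,\cdot)-m)^{\otimes2}-V,\qquad \widetilde K(x,y)=\langle\xi(x),\xi(y)\rangle .
\]
Let $(\lambda_p)_{p\geqslant1}$ be the eigenvalues, counted with multiplicity, of the operator on $L^2(\mathbb{P})$ given by
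\[
S_{\widetilde K}\,g(x)=\int_{\mathcal{X}}\widetilde K(x,y)\,g(y)\,d\mathbb{P}(y).
\]
A finite list of eigenvalues is completed with zeros.

\begin{thm}[\cite{bn}]\label{main}
Under $(\mathscr{A}_1)$, $(\mathscr{A}_2)$ and $\mathscr{H}_0$, we have $n\widehat T_n\tod R$, where
\[
R=\sum_{p=1}^{+\infty}\lambda_p\Bigg\{(k-2)Z_p+\sum_{j=1}^k\bigg(\rho_j^{-1}Y_{j,p}^2-2\sum_{\ell\neq j}\rho_\ell^{1/2}\rho_j^{-1/2}Y_{j,p}Y_{\ell,p}\bigg)\Bigg\}.
\]
Here the $Y_{j,p}$ are independent standard normal variables and $Z_p=\sum_{j=1}^kY_{j,p}^2$, so that the $Z_p$ are independent $\chi^2_k$ variables.
\end{thm}

\begin{remark}\rm
In \cite{bn} the relation $Z_p=\sum_jY_{j,p}^2$ is given in the proof rather than in the statement. It is needed to determine the distribution of $R$ when $k\geqslant3$.
\end{remark}

\begin{remark}\rm
Our proof uses $(\mathscr{A}_1)$ only through $\E(K(X,X)^2)<+\infty$, and it works on any measurable space $\mathcal{X}$. In particular, it covers the two-sample theorem of \cite{makigusa} under the moment condition assumed there.
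\end{remark}

\section{Comparison with known proofs}

A proof of Theorem \ref{main} has three tasks: to remove the empirical means, to bring in the eigenvalues $\lambda_p$, and to pass to the limit.

In \cite{bn}, the first task is handled by a lemma quoted from earlier work, and the second by Mercer's theorem and an expansion into double sums. For the third, the series is cut at a finite rank. Separate estimates then treat the tail of the statistic, the finite part and the tail of the limit.

The Hilbert space arguments of \cite{boente,fr} were written for other statistics, but they can be adapted to $\widehat T_n$. In \cite{boente} one starts from the central limit theorem for covariance operators \cite{dpr}, and identifies the law of the squared norm of the Gaussian limit. The infinite-dimensional passage to the limit is then contained in the cited theorem. In \cite[Theorem 1]{fr} this passage is written out. It requires convergence of finite-dimensional projections, a uniform tail condition, the construction of the Gaussian limit in the Hilbert space, and a theorem for interchanging two weak limits.

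Our first two steps are short forms of standard arguments, which these routes also need. In particular, the equality of spectra in the second step appears as \cite[Proposition 3]{makigusa}; we reprove it. The main saving is in the third step, where all the ingredients just listed are replaced by Fubini's theorem, the scalar central limit theorem and the continuity theorem for Laplace transforms. Only real random variables are shown to converge in distribution. This is possible because the theorem concerns a nonnegative quadratic form in the $\widehat V_j$, and not the operators themselves.

\section{Proof of Theorem \ref{main}}

Besides the spectral theorem for compact self-adjoint operators and the central limit theorem for i.i.d.\ real variables, we use two textbook facts.
\begin{itemize}
\item[(a)] If the $g_p$ are independent standard normal variables and $\sum_pc_p^2<+\infty$, then $\sum_pc_pg_p$ converges almost surely and has distribution $\mathcal{N}(0,\sum_pc_p^2)$.
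\item[(b)] If $R_n$ and $R$ take values in $[0,+\infty[$ and $\E(e^{-sR_n})\rightarrow\E(e^{-sR})$ for all $s>0$, then $R_n\tod R$ (see \cite[Section XIII.1]{feller}).
\end{itemize}

Let $A(\pi)=(a_{j\ell}(\pi))$ be the symmetric matrix of the quadratic form
\begin{equation}\label{form}
y^TA(\pi)\,y=\sum_{j=1}^k\sum_{\ell\neq j}\pi_\ell\big(\pi_j^{-1/2}y_j-\pi_\ell^{-1/2}y_\ell\big)^2,\qquad y\in\mathbb{R}^k .
\end{equation}
It is positive semidefinite and continuous in $\pi$. Since $\sum_{\ell\neq j}\pi_\ell=1-\pi_j$, the right-hand side equals
\[
\sum_{j=1}^k(\pi_j^{-1}+k-2)\,y_j^2-2\sum_{j=1}^k\sum_{\ell\neq j}\pi_\ell^{1/2}\pi_j^{-1/2}y_jy_\ell .
\]
Let $B$ be the symmetric square root of $A(\rho)$, let $Y_p=(Y_{1,p},\dots,Y_{k,p})^T$, and let $|\cdot|$ be the Euclidean norm. The limit in the theorem is then
\begin{equation}\label{limit}
R=\sum_p\lambda_p\,|BY_p|^2 .
\end{equation}

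\medskip

\noindent\textbf{First step:} We remove the empirical means.

\medskip

\noindent We have $\E(\xi(X))=0$, and $\E\Vert\xi(X)\Vert^2<+\infty$ by $(\mathscr{A}_1)$. Put
\[
D_j=\sqrt{n_j}\,(\widehat V_j-V),\qquad U_j=\frac1{\sqrt{n_j}}\sum_{r=1}^{n_j}\xi(X^{(j)}_r),
\]
so that $D_j=U_j-\sqrt{n_j}\,(\widehat m_j-m)^{\otimes2}$. By independence, $\E\Vert U_j\Vert^2=\E\Vert\xi(X)\Vert^2$ and
\[
\E\Vert D_j-U_j\Vert=\sqrt{n_j}\;\E\Vert\widehat m_j-m\Vert_{\mathcal{H}}^2=n_j^{-1/2}\,\E\Vert K(X,\cdot)-m\Vert^2_{\mathcal{H}}\rightarrow0 .
\]
Thus $U_j=O_P(1)$ and $D_j=U_j+o_P(1)$. Since $\sqrt n\,(\widehat V_j-\widehat V_\ell)=\pi_j^{-1/2}D_j-\pi_\ell^{-1/2}D_\ell$, it follows from \eqref{form} and $(\mathscr{A}_2)$ that
\[
n\widehat T_n=\sum_{j,\ell}a_{j\ell}(\pi)\langle D_j,D_\ell\rangle=R_n+o_P(1),
\qquad R_n:=\sum_{j,\ell}a_{j\ell}(\rho)\langle U_j,U_\ell\rangle .
\]
By Slutsky's lemma, it is enough to prove that $R_n\tod R$.

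\bigskip

\noindent\textbf{Second step:} We choose uncorrelated coordinates for $\xi(X)$.

\medskip

\noindent Almost surely, $\xi(X)$ lies in a fixed separable closed space $\mathcal{G}$ of Hilbert--Schmidt operators, because it is a continuous function of $K(X,\cdot)$. Define $L:\mathcal{G}\rightarrow L^2(\mathbb{P})$ by $Lu=\langle\xi(\cdot),u\rangle$. Then $L^*g=\E(g(X)\xi(X))$, so $LL^*=S_{\widetilde K}$. For any orthonormal basis $(u_p)$ of $\mathcal{G}$, Parseval's identity gives
\[
\sum_p\Vert Lu_p\Vert_{L^2(\mathbb{P})}^2=\E\Vert\xi(X)\Vert^2<+\infty .
\]
Hence $L$ is compact, and we can choose the $u_p$ to be eigenvectors of $L^*L$.

For $\lambda\neq0$, $L$ maps the $\lambda$-eigenspace of $L^*L$ onto that of $LL^*$, with inverse $\lambda^{-1}L^*$. So the two operators have the same nonzero eigenvalues, with the same multiplicities. Reordering the $\lambda_p$, or inserting or deleting zeros, does not change the distribution of the nonnegative series \eqref{limit}. We may therefore assume that $L^*Lu_p=\lambda_pu_p$, where $p$ runs over a finite or countable set. The functions $\xi_p=Lu_p$ then satisfy
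\begin{equation}\label{orth}
\E\big(\xi_p(X)\big)=0,\qquad \E\big(\xi_p(X)\xi_q(X)\big)=\lambda_p\delta_{pq},\qquad\sum_p\lambda_p<+\infty .
\end{equation}
In particular $\E(R)<+\infty$, so $R$ is almost surely finite. With $\mathcal{U}_p=(\langle U_1,u_p\rangle,\dots,\langle U_k,u_p\rangle)^T$, Parseval's identity also gives
\begin{equation}\label{rn}
R_n=\sum_p|B\,\mathcal{U}_p|^2 .
\end{equation}

\medskip

\noindent\textbf{Third step:} We compute one characteristic function in two ways.

\medskip

\noindent Take $Y=(Y_p)$ independent of the data, and put
\[
W_n=\sum_pY_p^TB\,\mathcal{U}_p .
\]

\emph{Fix the data.} By (a) and \eqref{rn}, this series converges almost surely and has distribution $\mathcal{N}(0,R_n)$. Averaging over the data, we obtain
\begin{equation}\label{one}
\E\big(e^{itW_n}\big)=\E\big(e^{-t^2R_n/2}\big),\qquad t\in\mathbb{R}.
\end{equation}

\emph{Now fix $Y$ instead.} By Fubini's theorem, for almost every value of $Y$ the series $W_n$ converges almost surely for all sample sizes, and $R<+\infty$. For such a value, \eqref{orth} shows that the orthogonal series
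\[
f_j=\sum_p(BY_p)_j\,\xi_p,\qquad j=1,\dots,k,
\]
converge in $L^2(\mathbb{P})$ to functions with mean zero, and that
\[
\sum_{j=1}^k\Vert f_j\Vert^2_{L^2(\mathbb{P})}=\sum_p\lambda_p|BY_p|^2=R .
\]
Since $B$ is symmetric, the $p$-th term of $W_n$ is $\sum_jn_j^{-1/2}\sum_r(BY_p)_j\,\xi_p(X^{(j)}_r)$. We sum over $p$. As almost sure limits and $L^2$ limits agree,
\[
W_n=\sum_{j=1}^k\frac1{\sqrt{n_j}}\sum_{r=1}^{n_j}f_j(X^{(j)}_r)\qquad\text{almost surely}.
\]
The $k$ normalized sums are independent, and the $f_j$ do not depend on the sample sizes. The one-dimensional central limit theorem, applied to each sum, gives
\[
\E\big(e^{itW_n}\,\big|\,Y\big)\longrightarrow\prod_{j=1}^k\exp\Big(-\frac{t^2}{2}\Vert f_j\Vert^2_{L^2(\mathbb{P})}\Big)=e^{-t^2R/2}.
\]

The left-hand side has modulus at most $1$. By dominated convergence and \eqref{one},
\[
\E\big(e^{-t^2R_n/2}\big)\longrightarrow\E\big(e^{-t^2R/2}\big)\qquad\text{for all }t\in\mathbb{R}.
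\]
By (b), $R_n\tod R$, which proves the theorem. \hfill$\square$

\end{document}
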